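# The Limit of Layer-wise Weighting: A Sharp Factor of Six for the Weighted Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The Weighted Neural Tangent Kernel (WNTK) describes a wide network whose layers are trained at different learning rates. It outperforms the Neural Tangent Kernel (NTK) in experiments. We determine how large its advantage can be for fully connected, bias-free ReLU networks of large depth $L$. The main step is to show that all $L$ layer-wise kernels are approximately cubic polynomials in a single kernel, with an error controlled in every Taylor coefficient. Two sharp bounds follow: i) on any data set on a sphere, nonnegative layer-wise weights reduce the usual norm-based complexity by a factor of at most $4+o(1)$, or $6+o(1)$ once constant terms are removed; ii) for uniform high-dimensional data, at every polynomial sample size $n$, the NTK with $(6+O(L^{-1/2}))n$ samples matches the test error of the best WNTK with $n$ samples, even if the weights are chosen in hindsight. Training only the last layer attains these constants.

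## 1 Introduction

An infinitely wide neural network trained by gradient descent performs kernel regression with its NTK (Jacot et al., 2018). Tan, Wu and Huang (2021) showed that if layer $l$ has a learning rate proportional to $a_l$, the relevant kernel is the WNTK

$$\mathcal A=\sum_{l=1}^L a_l\Theta_l ,$$

where $\Theta_l$ is the contribution of layer $l$. The NTK is $\Theta=\sum_l\Theta_l$. They fitted the weights on validation data and reported better accuracy, but their theory does not say how much can be gained.

A deeper network has more weights to tune, so one might expect the gain to grow with $L$. The fact that each $\Theta_l$ is a summand of $\Theta$ limits the gain in norm-based complexity only to a factor $L$, or to order $L^3$ once constant terms are removed. For a normalized tanh activation, the gain is in fact exponential in $L$ (Section 5).

In this paper we show that for ReLU and leaky ReLU the gain stays bounded, and we find its limit. There is one positive definite kernel $Q$, depending on $L$, such that with $s_l=(L-l)/(L-1)$,

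$$\Theta_l\approx(1-s_l+s_lQ)^3,\qquad \frac{\Theta}{L}\approx\frac{1+Q+Q^2+Q^3}{4}.$$

The last layer is almost constant, and its normalized nonconstant part is close to $2Q-Q^2$. These formulas can be read in two ways.

1. As a problem of multiple kernel learning, the WNTK mixes essentially four kernels. The NTK already gives each of them weight $1/4$, so none can be amplified by more than 4.

2. In high dimension, low-degree targets are learned through $Q$, while $Q^2$ and $Q^3$ act as an unwanted ridge penalty. The coefficient of $Q$ in the normalized nonconstant part is $1/3$ for the NTK and $2$ for the last layer. The ratio is 6.

Our contributions are the following.

1. We prove the cubic formulas uniformly over all layers and all Taylor coefficients (**Theorem 1**).

2. We deduce the sharp constants 4 and 6 for arbitrary data on spheres of any dimension (**Theorem 2**).

3. We optimize the weights at every polynomial degree. At large depth the optimum is the last layer alone, and the largest gain is $6+O(L^{-1/2})$ (**Theorem 3**).

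4. We obtain a matching lower bound on the test error of the WNTK, which covers learned weights (**Theorem 4**).

Section 2 discusses earlier work and Section 3 fixes the notation. Section 4 gives the theorems and Section 5 the examples. The Appendix completes the proofs.

## 2 Related Work

At fixed depth, the ReLU NTK on the sphere has the same function space as the Laplace kernel (Geifman et al., 2020; Chen & Xu, 2021; Bietti & Bach, 2021). The constants in these results depend on depth. Dandi & Jacot (2021) compared the spectra of different layers, and Murray et al. (2023) studied the Taylor coefficients of the NTK. Lee et al. (2020) found empirically that the last-layer kernel, known as the NNGP kernel, usually beats the NTK. We know of no earlier depth-independent bound on the gain from layer-wise weights.

The pointwise behaviour of deep ReLU kernels is well understood, including the off-diagonal limit $1/4$ (Hayou et al., 2019; Huang et al., 2020; Xiao et al., 2020). Real-variable approximations of the angle recursion and of the layer products appear in Buchanan et al. (2021) and Wang et al. (2021). Terjék & González-Sánchez (2025) and Matzberger & Prochno (2026) give finer expansions. Our Lemma 1 is a complex version of such estimates. A comparison on all data sets needs relative control of every Taylor coefficient, which pointwise estimates do not give. We obtain it by singularity analysis (Flajolet & Odlyzko, 1990), a method that Chen & Xu applied to the NTK at fixed depth.

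Liang & Tran-Bach (2022) related compositional kernels to branching processes. In that language, the density $\rho_*$ in our Appendix is the limit law of Slack (1968).

We use the learning curves of kernel ridge regression due to Ghorbani et al. (2021), Misiakiewicz (2022) and Xiao et al. (2022). Our contribution is to optimize them over all WNTKs.

## 3 Recap of WNTK

Consider a bias-free fully connected network with $L\ge3$ weight layers, at infinite width, with inputs on the unit sphere of $\mathbb R^d$. Its activation is

$$\sigma(t)=\sqrt{2/(1+\alpha^2)}\,\max(t,\alpha t),\qquad 0\le\alpha<1 .$$

A different prefactor would multiply all $\Theta_l$ by the same number. Put $\gamma=(1-\alpha)^2/(\pi(1+\alpha^2))$ and

$$\kappa(u)=u+\gamma\big(\sqrt{1-u^2}-u\arccos u\big).$$

Then $\kappa'(u)=1-\gamma\arccos u$ and $\kappa''(u)=\gamma/\sqrt{1-u^2}$. Let $u_0=u=x^\top x'$, $u_{i+1}=\kappa(u_i)$ and $\varphi_i=\arccos u_i$. The layer-wise kernels of Tan et al. are

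$$\Theta_l(u)=u_{l-1}\prod_{i=l-1}^{L-2}\kappa'(u_i).\tag{1}$$

In particular, $\Theta_l(1)=1$, the NNGP kernel is $\Theta_L=u_{L-1}$, and $\Theta_1=u\,\Theta_L'$.

The weights are learning rates, so we take $a_l\ge0$, not all zero. Element-wise weights drawn from a layer-wise distribution reduce to this case (Tan et al., Theorem 1).

For a power series $K$, write $[K]_k$ for the coefficient of $u^k$, $[K]_{>k}=\sum_{i>k}[K]_i$, and $K^\circ=K-K(0)$. We write $K\preceq\tilde K$ if $[K]_k\le[\tilde K]_k$ for all $k$. By the Schur product theorem, this orders the two Gram matrices on every data set. The function $\kappa$ has nonnegative coefficients, is not a polynomial, and has $\kappa(0),\kappa'(0)>0$. Hence $\kappa'\circ\kappa$ and $\Theta_L$ have strictly positive coefficients.

Throughout, $\varepsilon=(\log L)/L$ and $\delta=L^{-1/2}$. Constants $C,c,L_0$ and implied constants depend only on $\alpha$ unless stated otherwise.

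## 4 Theory: WNTK and Sample Complexity

### 4.1 Structure of the Layer-wise Kernels

Define

$$Q(u)=1-\frac{\varphi_{L-1}(u)}{\varphi_{L-1}(0)} .$$

Since $\arcsin$ has nonnegative coefficients, so does $Q$. Also $Q(0)=0$ and $Q(1)=1$.

**Theorem 1 (Cubic Structure).** *Let $L\ge L_0$. For $k\ge1$ we have $[Q]_k\asymp L\,k^{-1/2}(L+\sqrt k)^{-2}$. For all $k\ge0$ and $l<L$,*

$$\big|[\Theta_l-(1-s_l+s_lQ)^3]_k\big|\le C s_l\,\varepsilon\,[1+Q]_k,\tag{2}$$

$$\big|[\Theta_L^\circ/\Theta_L^\circ(1)-(2Q-Q^2)]_k\big|\le CL^{-2}[Q]_k,\tag{3}$$

$$\big|[\Theta/L-\tfrac14(1+Q+Q^2+Q^3)]_k\big|\le C\varepsilon\,[1+Q]_k.\tag{4}$$

*Moreover, $\Theta_L^\circ(1)=\dfrac{9}{2\gamma^2L^2}\,(1+O(\varepsilon))$.*

**Proof Sketch.** In the coordinate $w_i=3/(\gamma\varphi_i)$, each layer adds approximately 1, and $\kappa'(u_i)=1-3/w_i$. The product (1) therefore nearly telescopes to $(w_{l-1}/w_{L-1})^3$, which is approximately the cube of an affine function of $Q$. We estimate the derivative of the error on a complex domain that does not depend on $L$. Cauchy's formula then bounds each coefficient. The full proof is in Appendix A.3.

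### 4.2 Comparison on Arbitrary Data

For a training set $(\mathcal X,\mathcal Y)$ of $n$ distinct points, let

$$\mathcal C(K)=K(1)\;\mathcal Y^\top K(\mathcal X,\mathcal X)^{-1}\mathcal Y .$$

This scale-invariant quantity gives the leading term $\sqrt{\mathcal C(K)/n}$ of the standard generalization bound (Bartlett & Mendelson, 2002; Arora et al., 2019). We also consider $K^\circ$, because the constant term of a kernel is redundant when an intercept is fitted.

**Theorem 2 (Gain on Arbitrary Data).** *For every $L\ge3$ and all weights,*

$$\frac{\mathcal A}{\mathcal A(1)}\preceq(4+C\varepsilon)\frac{\Theta}{\Theta(1)},\qquad \frac{\mathcal A^\circ}{\mathcal A^\circ(1)}\preceq(6+C\varepsilon)\frac{\Theta^\circ}{\Theta^\circ(1)} .$$

*Hence, on every training set in every dimension,*

$$\mathcal C(\mathcal A)\ge\frac{\mathcal C(\Theta)}{4+C\varepsilon},\qquad \mathcal C(\mathcal A^\circ)\ge\frac{\mathcal C(\Theta^\circ)}{6+C\varepsilon}.$$

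*Neither 4 nor 6 can be replaced by a smaller constant.*

**Proof.** A normalized WNTK is a convex combination of normalized layer-wise kernels, so it suffices to treat $\mathcal A=\Theta_l$. Since $\Theta_l\preceq\Theta$, bounded values of $L$ are covered by enlarging $C$.

Put $S=Q+Q^2+Q^3$. The cubic in (2) is a convex combination of $1,Q,Q^2,Q^3$. Thus $\Theta_l\preceq(1+C\varepsilon)(1+S)$ for $l<L$. The same holds for $l=L$ by (3), because $\Theta_L^\circ(1)=O(L^{-2})$. By (4), $(1-C\varepsilon)(1+S)\preceq4\Theta/L$. This proves the first inequality.

For $l<L$, the nonconstant terms of the cubic have total weight $1-(1-s_l)^3\ge s_l$. So (2) gives $\Theta_l^\circ/\Theta_l^\circ(1)\preceq(1+C\varepsilon)S$. By (3), $\Theta_L^\circ/\Theta_L^\circ(1)\preceq(2+C\varepsilon)S$. By (4), $(1-C\varepsilon)S\preceq3\Theta^\circ/\Theta^\circ(1)$. This proves the second inequality.

Matrix inversion reverses the order of Gram matrices, which gives the bounds on $\mathcal C$. Examples 1 and 2 in Section 5 show sharpness. ∎

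### 4.3 Comparison of Test Errors

We now turn from bounds on the error to the error itself. Fix $k\ge1$, and let $N_i\sim d^i/i!$ be the dimension of the spherical harmonics of degree $i$.

**Assumptions 1–3:**

- The inputs are independent and uniform on the sphere, and $n/N_k\to\psi\in(0,\infty)$ as $d\to\infty$.
- The part of the target of degree below $k$ is deterministic and bounded in $L^2$. Its harmonic coefficients of degree $i\ge k$ are independent $\mathcal N(0,F_i^2/N_i)$, for a fixed square-summable sequence $(F_i)$.
- The labels carry independent $\mathcal N(0,\sigma_0^2)$ noise. We put $V=\sigma_0^2+\sum_{i>k}F_i^2$.

Let $\mathcal E(K,\lambda,n)$ be the mean squared error, on a fresh labelled sample, of the estimator $K(\cdot,\mathcal X)(K(\mathcal X,\mathcal X)+\lambda I)^{-1}\mathcal Y$.

**Known result** (Misiakiewicz, 2022, Theorem 3; see also Xiao et al., 2022, Theorem 2). *Let $K$ have positive summable coefficients and let $\lambda>0$. Under Assumptions 1–3, in probability,*

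$$\mathcal E(K,\lambda,n)\to\frac{F_k^2(1-z)^2+V}{1-z^2/\psi},\tag{5}$$

*where $z\in(0,1)$ is determined by*

$$\psi=z+\frac{\zeta z}{1-z},\qquad \zeta=\frac{[K]_{>k}+\lambda}{[K]_k}.$$

The cited papers write (5) through Marchenko–Pastur integrals, which we have evaluated. They use the Gegenbauer coefficients of $K$, which converge to its Taylor coefficients as $d\to\infty$. When $n\asymp d^r$ with $r$ not an integer, all these kernels have the same asymptotic error (Ghorbani et al., 2021).

The kernel enters (5) only through $\zeta$, which ranges over $(1/e_k(K),\infty)$ as $\lambda$ varies. Here

$$e_k(K)=\frac{[K]_k}{[K]_{>k}}$$

will be called the efficiency of $K$ at degree $k$. The largest gain from weighting is

$$G_L=\sup_{k\ge1}\ \sup_a\ \frac{e_k(\mathcal A)}{e_k(\Theta)} .$$

**Theorem 3 (Optimal Weights).** *We have $\sup_{L\ge3}G_L<\infty$ and*

$$G_L=6+O(L^{-1/2}).$$

*More precisely, the following hold for $L\ge L_0$.*

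*i) For all $k\ge1$ and $l<L$, $e_k(\Theta_l)\le(\frac12+C\delta)\,e_k(\Theta_L)$. Thus the last layer alone maximizes the efficiency at every degree.*

*ii) For $1\le k\le L$, $l<L$ and $t=(l-1)/(L-1)$,*

$$\frac{e_k(\Theta)}{[Q]_k}=\frac13+O(\delta),\qquad \frac{e_k(\Theta_l)}{[Q]_k}=\frac{3t^2}{1+t+t^2}+O(\delta),\qquad \frac{e_k(\Theta_L)}{[Q]_k}=2+O(\delta).$$

**Proof Sketch.** For $k\le L$, only the term linear in $Q$ contributes to the $k$-th coefficient. For $k>L$, the coefficients of $Q,Q^2,Q^3$ follow three explicit densities on the scale $k\asymp L^2$. Both upper bounds then reduce to moment inequalities for these densities. The full proof is in Appendix A.4.

**Theorem 4 (Sample-size Gain).** *Suppose Assumptions 1–3 hold.*

*i) For every $L\ge3$ and $R>1$, there is a constant $\lambda'>0$ such that*

$$\min_{(a,\lambda)\in[1/R,R]^{L+1}}\mathcal E(\mathcal A,\lambda,n)\ \ge\ \mathcal E(\Theta,\lambda',\lceil G_Ln\rceil)-o_P(1).$$

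*ii) Let $0<g<6$ and $F_k>0$. For all sufficiently large $L$, there are positive $\psi,a,\lambda$ and $c_0$ such that, for every $\lambda'>0$,*

$$\mathcal E(\Theta,\lambda',\lceil gn\rceil)\ \ge\ \mathcal E(\mathcal A,\lambda,n)+c_0-o_P(1).$$

The minimum in i) is taken after seeing both the data and the target. It therefore covers every rule for learning weights in that range, including validation-based updates like that of Tan et al.

**Proof.** i) Appendix A.5 shows that (5) holds uniformly on $[1/R,R]^{L+1}$. Choose $(a,\lambda)$ minimizing its right-hand side, with associated $\zeta$ and $z$. Since $G_L\ge1$,

$$\zeta':=(G_L\psi-z)\frac{1-z}{z}\ \ge\ G_L\zeta\ >\ \frac{G_L}{e_k(\mathcal A)}\ \ge\ \frac1{e_k(\Theta)} .$$

Some $\lambda'>0$ therefore gives the NTK the parameter $\zeta'$. At sample ratio $G_L\psi$ it has the same $z$ as the WNTK. In (5), the numerator is unchanged and the denominator is at least as large.

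ii) Take $\psi=1/e_k(\Theta_L)$, which tends to infinity with $L$ by Theorems 1 and 3. As $a\to(0,\dots,0,1)$ and $\lambda\to0$, we have $\zeta\to\psi$. So positive $a,\lambda$ can be chosen for each $L$ with $\zeta/\psi\to1$. Then $z\to1/2$, and the limit in (5) tends to $F_k^2/4+V$.

For the NTK with any ridge, Theorem 3 gives $z'/(1-z')\le g\psi\,e_k(\Theta)\to g/6$. Its limiting error is thus at least $F_k^2(1+g/6)^{-2}+V-o(1)$ as $L\to\infty$, uniformly in $\lambda'$. Finally, $(1+g/6)^{-2}>1/4$. ∎

**Remark.** At low degrees, the efficiency of the first layer is negligible compared with that of the NTK. Tan et al. saw their algorithm drive the first weight almost to zero. The two findings agree, although their experiment used a convolutional tanh network.

## 5 Examples: Sharpness and the Role of ReLU

**Example 1 (the constant 4).** Take $n$ orthonormal inputs, all with label 1. Then

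$$\mathcal C(K)=\frac{nK(1)}{K(1)+(n-1)K(0)}\to\frac{K(1)}{K(0)}\qquad(n\to\infty).$$

By Theorem 1, this limit is $4+O(\varepsilon)$ for $\Theta$ and $1+O(L^{-2})$ for $\Theta_L$.

**Example 2 (the constant 6).** Take orthonormal $v_0,\dots,v_n$, balanced labels $y_i=\pm1$, and $x_i=\sqrt t\,y_iv_0+\sqrt{1-t}\,v_i$. The label vector is an eigenvector of the Gram matrix, with eigenvalue $K(1)-K(t)+\frac n2(K(t)-K(-t))$. Letting $n\to\infty$ and then $t\to0$ gives

$$\frac{\mathcal C(\Theta^\circ)}{\mathcal C(\Theta_L^\circ)}\to\frac{[\Theta_L]_1/\Theta_L^\circ(1)}{[\Theta]_1/\Theta^\circ(1)}=6+O(\varepsilon).$$

The last step uses (3), (4) and $[Q^2]_1=[Q^3]_1=0$.

**Example 3 (other activations).** Let $\sigma$ be tanh, scaled so that $\mathbb E\sigma(Z)^2=1$ for $Z\sim\mathcal N(0,1)$. Formula (1) holds with the corresponding covariance map $\kappa$. This map has nonnegative coefficients and is odd and nonlinear. Hence $\chi_0=\kappa'(0)\in(0,1)$ and $\chi_1=\kappa'(1)>1$. Now $\Theta_l(0)=0$, $[\Theta_l]_1=\chi_0^{L-1}$ and $\Theta_l(1)=\chi_1^{L-l}$. Therefore

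$$\frac{e_1(\Theta_L)}{e_1(\Theta)}=\frac{L^{-1}\sum_l\chi_1^{L-l}-\chi_0^{L-1}}{1-\chi_0^{L-1}}\ge\frac{\chi_1^{L-1}}{L}.$$

This is the degeneration of the NTK in the chaotic phase (Xiao et al., 2020). It shows that no depth-independent bound holds for general activations.

## 6 Conclusion

For deep fully connected ReLU networks in the kernel regime, layer-wise learning rates save at most an asymptotic factor of six in high-dimensional sample size. Training only the last layer attains this factor. The same constant governs the norm-based complexity on arbitrary spherical data once constant terms are removed.

The constants are sharp as $L\to\infty$, and they are approached slowly. For ReLU with $L=5$, evaluating (1) gives $e_1(\Theta_L)/e_1(\Theta)\approx2.5$. Our bound valid at all depths is not explicit, and we have not decided whether $G_L\le6$ for every $L$. Biases and convolutional architectures are not covered.

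## References

- Arora, S., Du, S., Hu, W., Li, Z., Wang, R. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019.
- Bartlett, P., Mendelson, S. Rademacher and Gaussian complexities. JMLR, 2002.
- Beckner, W. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere. PNAS, 1992.
- Bietti, A., Bach, F. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.
- Buchanan, S., Gilboa, D., Wright, J. Deep networks and the multiple manifold problem. ICLR, 2021.
- Chen, L., Xu, S. Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR, 2021.
- Dandi, Y., Jacot, A. Understanding layer-wise contributions in deep neural networks through spectral analysis. arXiv:2111.03972, 2021.
- Feller, W. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.
- Flajolet, P., Odlyzko, A. Singularity analysis of generating functions. SIAM J. Discrete Math., 1990.
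- Geifman, A., et al. On the similarity between the Laplace and neural tangent kernels. NeurIPS, 2020.
- Ghorbani, B., Mei, S., Misiakiewicz, T., Montanari, A. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.
- Hayou, S., Doucet, A., Rousseau, J. Exact convergence rates of the neural tangent kernel in the large depth limit. arXiv:1905.13654, 2019.
- Huang, K., Wang, Y., Tao, M., Zhao, T. Why do deep residual networks generalize better than deep feedforward networks? NeurIPS, 2020.
- Jacot, A., Gabriel, F., Hongler, C. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- Lee, J., et al. Finite versus infinite neural networks: an empirical study. NeurIPS, 2020.
- Liang, T., Tran-Bach, H. Mehler's formula, branching process, and compositional kernels of deep neural networks. JASA, 2022.
- Matzberger, S., Prochno, J. The information cost of depth in random ReLU networks. arXiv:2612.30696, 2026.
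- Mendelson, S. Learning without concentration. J. ACM, 2015.
- Misiakiewicz, T. Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425, 2022.
- Murray, M., Jin, H., Bowman, B., Montúfar, G. Characterizing the spectrum of the NTK via a power series expansion. ICLR, 2023.
- Slack, R. S. A branching process with mean one and possibly infinite variance. Z. Wahrsch. Verw. Gebiete, 1968.
- Tan, L., Wu, S., Huang, X. Weighted neural tangent kernel: a generalized and improved network-induced kernel. arXiv, 2021.
- Terjék, D., González-Sánchez, D. MLPs at the EOC: spectrum of the NTK. arXiv:2501.13225, 2025.
- Wang, T., Buchanan, S., Gilboa, D., Wright, J. Deep networks provably classify data on curves. NeurIPS, 2021.
- Xiao, L., Pennington, J., Schoenholz, S. Disentangling trainability and generalization in deep neural networks. ICML, 2020.
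- Xiao, L., Hu, H., Misiakiewicz, T., Lu, Y. M., Pennington, J. Precise learning curves and higher-order scaling limits for dot product kernel regression. arXiv:2205.14846, 2022.

## A Appendix

### A.1 Notations

Unless stated otherwise, $L$ is large.

- $D=L-1$ and $\nu=2\gamma^2D^2/9$.
- $\Omega=\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$. The principal $\arccos$ maps $\Omega$ conformally onto the strip $0<\operatorname{Re}\varphi<\pi$, and $\kappa$ is analytic on $\Omega$.
- $\Delta=\{u\ne\pm1:\ |u|<1+\eta,\ |\arg(1\pm u)|<2\pi/3\}$, where $\eta\in(0,1)$ is fixed in Lemma 1.
- For $u\in\Delta$, put $b=|1-u|^{-1/2}$, $\tau=|1+u|^{-1/2}$ and $\beta=b\tau$. Both $b$ and $\tau$ exceed $1/2$.
- $w_i=3/(\gamma\varphi_i)$, $\bar w=w_D(0)$ and $P_{j,m}=\prod_{i=j}^{m-1}\kappa'(u_i)$. Thus $\kappa'(u_i)=1-3/w_i$ and $u_m'=P_{0,m}$.
- $M(t)=Dt^3/(t+D)^2$ and $q_k=M(\sqrt k)/k^2=Dk^{-1/2}(\sqrt k+D)^{-2}$.
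- $B_p(s)=\binom3p s^p(1-s)^{3-p}$.

Both $M(t)$ and $M(t)/t$ are increasing and grow by a factor of at most 8 when $t$ doubles. In particular, $\tau M(b)\le CM(\beta)$.

### A.2 Four Lemmas

**Lemma 1 (Complex Orbits).** *For sufficiently small $\eta$, every $u_i$ maps $\Delta$ analytically into $\Omega$. Uniformly in $u\in\Delta$ and $i\ge0$,*

$$|w_i|\asymp b+i,\qquad w_{i+1}=w_i+1+O\Big(\frac1{b+i}\Big),\qquad \kappa''(u_i)=\frac{\gamma^2}{3}w_i+O(\tau).$$

**Proof.** The angle recursion is

$$\cos\varphi_{i+1}=\cos\varphi_i+\gamma(\sin\varphi_i-\varphi_i\cos\varphi_i).$$

Near zero it has the analytic solution $\varphi\mapsto\varphi-\gamma\varphi^2/3+O(\varphi^3)$. In the coordinate $w$, this is $\Phi(w)=w+1+O(1/w)$.

Let $U=\{|w|\ge R_0,\ |\arg w|\le2\pi/5\}$. Choose $R_0>3/\gamma$ so that $|\Phi(w)-w-1|\le1/10$ on $U$. The increment $\Phi(w)-w$ lies in the cone $|\arg|\le2\pi/5$ and makes an acute angle with $w$. Hence $\Phi(U)\subset U$. The corresponding angles have real part in $(0,1)$, so they are the principal ones.

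Each step raises the real part by at least $0.9$ and the modulus by at most $1.1$. Thus $|\Phi^{\circ i}(w)|\asymp|w|+i$ on $U$. Also $\gamma/\sin\varphi=\gamma^2w/3+O(1)$ there.

Since $\arccos u=\sqrt{2(1-u)}\,(1+O(|1-u|))$ near 1, there is $r_0>0$ such that $w_0\in U$ whenever $|1-u|\le r_0$ and $|\arg(1-u)|<2\pi/3$. This proves the lemma for such $u$.

Now let $|1-u|>r_0$. As $\kappa(0),\kappa'(0)>0$, we have $|\kappa|<1$ on the closed unit disc except at 1. The derivative $\kappa'$ is bounded on bounded subsets of $\Omega$. Moving radially to the unit circle therefore shows that, for small $\eta$, $|u_1|\le r_1$ with a fixed $r_1<1$.

Nonnegativity of the coefficients gives, for $i\ge1$,

$$|u_i|\le\kappa^{\circ(i-1)}(r_1)<1,\qquad |1-u_i|\le2\big(1-\kappa^{\circ(i-1)}(0)\big).$$

The last quantity tends to zero, because $\kappa(v)>v$ on $[0,1)$. So the orbit enters $U$ within a fixed number of steps. Until then, $|w_i|\asymp1\asymp b+i$ and $\kappa''(u_i)=O(\tau)$. This proves the remaining case. ∎

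We record three consequences. First, $\kappa'(u_i)(w_{i+1}/w_i)^3=1+O((b+i)^{-2})$, so

$$P_{j,m}=(w_j/w_m)^3\big(1+O(1/(b+j))\big),\qquad j\le m.\tag{6}$$

The error here is bounded but need not be small.

Second, the average of $1/(1+i)$ over $j\le i<D$ is $O(\varepsilon)$. Hence

$$w_D-w_j=(D-j)(1+O(\varepsilon)),\qquad \bar w=D(1+O(\varepsilon)).\tag{7}$$

Third, $Q=1-\bar w/w_D=O(1)$ on $\Delta$, and

$$Q'=\frac{P_{0,D}}{\varphi_D(0)\sin\varphi_D}=\frac{\gamma^2}{9}\,\bar w\,w_DP_{0,D}\,(1+O(L^{-2}))=O(M(b)).\tag{8}$$

**Lemma 2 (Coefficient Transfer).** *Let $W>0$ be increasing with $W(2t)\le8W(t)$. If $E$ is analytic on $\Delta$ and $|E'|\le W(\beta)$, then $|[E]_k|\le CW(\sqrt k)/k^2$ for $k\ge1$.*

**Proof.** Write $k[E]_k=\frac1{2\pi i}\oint E'(u)u^{-k}\,du$, integrating over the boundary of

$$\{|u|<1+\eta/2,\quad |1\pm u|>\eta/(4k),\quad |\arg(1\pm u)|<3\pi/5\}.$$

On this contour, $\beta\le C\sqrt k$. It remains to check that $\oint|u|^{-k}|du|\le C/k$. The small arcs have length $O(1/k)$ and a bounded integrand. On the four segments, $|u|\ge1+ct$ at distance $t$ from $\pm1$. The outer arcs contribute $O((1+\eta/2)^{-k})$. ∎

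For $p=1,2,3$, let $\rho_p$ be the probability density on $(0,\infty)$ with Laplace transform $(1+\sqrt\xi)^{-p}$. The function $e^{-v\sqrt\xi}$ is the transform of $v\,e^{-v^2/4x}/(2\sqrt\pi x^{3/2})$. Integrating against a Gamma density in $v$ gives

$$\rho_p(x)=\frac{x^{-3/2}}{2\sqrt\pi\,(p-1)!}\int_0^\infty v^pe^{-v-v^2/4x}\,dv=\frac{x^{p/2-1}I_p}{2\sqrt\pi\,(p-1)!},\tag{9}$$

where $I_p=\int_0^\infty t^pe^{-t^2/4-t\sqrt x}\,dt$. The two forms show that $x^{3/2}\rho_p$ increases and $x^{1-p/2}\rho_p$ decreases. Also $I_p\asymp(1+x)^{-(p+1)/2}$. Therefore

$$|x\rho_p'|\le\tfrac32\rho_p,\qquad \rho_p\asymp x^{p/2-1}(1+x)^{-(p+1)/2},\qquad \rho_p\le C\rho_1.\tag{10}$$

Put $\rho_*=2\rho_1-\rho_2$. Let $T_p(x)=\int_x^\infty\rho_p$ and $T_*(x)=\int_x^\infty\rho_*$.

**Lemma 3 (Limiting Efficiencies).** *We have $\rho_*=\rho_3/x$ and $T_1\le T_2\le T_3$. For all $x>0$ and $p\le3$,*

$$\frac{\rho_p}{T_p}\le\frac{\rho_1}{T_1}\le\frac12\,\frac{\rho_*}{T_*},\qquad \frac{\rho_*}{T_*}\le6\,\frac{\rho_1+\rho_2+\rho_3}{T_1+T_2+T_3}.$$

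**Proof.** Let $y=1/(1+\sqrt\xi)$, so that $1-y=y\sqrt\xi$. The transforms of $T_p$ and $x\rho_p$ are $(1-y^p)/\xi$ and $p\,y^{p+1}/(2\sqrt\xi)$. Comparing transforms gives

$$x\rho_*=\rho_3,\quad T_*=\rho_2,\quad T_1=\rho_2+2x\rho_1,\quad T_2=T_1+2x\rho_1,\quad T_3=T_2+x\rho_2 .$$

By (9), $\rho_p/\rho_1$ is a multiple of the mean of $v^{p-1}$ under a density proportional to $ve^{-v-v^2/4x}$. The derivative of this mean in $x$ is $\operatorname{Cov}(v^{p-1},v^2)/(4x^2)\ge0$. Hence $T_p\ge T_1\rho_p/\rho_1$, which is the first inequality.

The second follows from the identities above and Cauchy–Schwarz:

$$\rho_*T_1-2\rho_1T_*=2\rho_1\rho_3-\rho_2^2=\frac{I_1I_3-I_2^2}{4\pi}\ge0 .$$

For the third, use $T_1+T_2+T_3=3\rho_2+10x\rho_1+x\rho_2$ to obtain

$$6T_*\sum_p\rho_p-\rho_*\sum_pT_p=9\rho_2^2-5x\rho_*^2=\rho_2^2\Big(9-\frac{5I_3^2}{4I_2^2}\Big).$$

The ratio $I_3/I_2$ is decreasing, since its derivative in $\sqrt x$ is minus a variance. At $x=0$ it equals $4/\sqrt\pi$. The last bracket is thus at least $9-20/\pi>0$. ∎

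**Lemma 4 (Coefficients of $Q$).** *For $k\ge1$ and $p=1,2,3$, we have $[Q]_k\asymp q_k$, $[Q^p]_k\le Cq_k$, and*

$$[Q^p]_k=\nu^{-1}\rho_p(k/\nu)+O\big((\varepsilon+k^{-1/2})\,q_k\big).\tag{11}$$

**Proof.** Put $\tilde w=3/(\gamma\sqrt{2(1-u)})$ and

$$\tilde Q=\frac{\tilde w}{\tilde w+D}=\frac1{1+\sqrt{\nu(1-u)}},\qquad\text{so that}\qquad \tilde Q'=\frac{\gamma^2}9\,\frac{D\tilde w^3}{(\tilde w+D)^2}.$$

On $\Delta$ we have $w_0=\tilde w+O(1)$ and $|\tilde w+D|\asymp b+D$. So (7) gives $w_D=(\tilde w+D)(1+O(\varepsilon))$. By (6)–(8),

$$Q=\tilde Q+O(\varepsilon),\qquad Q'=\tilde Q'\,(1+O(\varepsilon+1/b)).$$

It follows that $|(Q^p-\tilde Q^p)'|\le C(\varepsilon+1/\beta)M(\beta)$. Lemma 2 bounds $|[Q^p-\tilde Q^p]_k|$ by the error in (11).

Next, $\tilde Q^p=\int_0^\infty e^{-\nu(1-u)x}\rho_p(x)\,dx$. Hence $[\tilde Q^p]_k=\nu^{-1}\mathbb E\rho_p(Z/\nu)$, where $Z$ has the Gamma distribution of shape $k+1$. By (10),

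$$\Big|\frac{\rho_p(Z/\nu)}{\rho_p(k/\nu)}-1\Big|\le\big|(Z/k)^{3/2}-(k/Z)^{3/2}\big|.$$

The right-hand side has mean $O(k^{-1/2})$. Since $\nu^{-1}\rho_1(k/\nu)\asymp q_k$, this proves (11) and the upper bounds. It also proves $[Q]_k\ge cq_k$ for $k$ above some constant $k_0$.

For $k\le k_0$, note that

$$Q'=\varphi_D(0)^{-1}(1-u_D^2)^{-1/2}\prod_{i<D}\kappa'(u_i)$$

is a product of series with nonnegative coefficients. Keeping only the constant term of every factor other than $\kappa'(u_1)$ yields

$$Q'\succeq \varphi_D(0)^{-2}P_{0,D}(0)\;\kappa'\circ\kappa .$$

Apply (6) with $j$ a large constant, and use $\kappa'\ge1/2$ on $[0,1]$ for the first $j$ factors. This gives $P_{0,D}(0)\ge cL^{-3}$. Also $\varphi_D(0)\asymp1/L$. All coefficients of $\kappa'\circ\kappa$ are positive, so $[Q]_k\ge c/L$ for $k\le k_0$. ∎

### A.3 Proof of Theorem 1

The estimate of $[Q]_k$ is Lemma 4. Fix $l<L$, and put $j=l-1$, $s=s_l=(D-j)/D$ and $\Pi=(b/(b+D))^3$. Differentiating (1) gives

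$$\Theta_l'=P_{0,D}+\sum_{m=j}^{D-1}\big(u_j\kappa''(u_m)P_{j,m}\big)\big(P_{0,m}P_{m+1,D}\big).$$

By Lemma 1, $u_j=1+O((b+j)^{-2})$ and $w_m^{-2}=w_m^{-1}-w_{m+1}^{-1}+O((b+m)^{-3})$. Also $|w_j^3/w_m^2|\le C(b+j)$. With (6), the first factor is therefore

$$u_j\kappa''(u_m)P_{j,m}=\frac{\gamma^2}3w_j^3\Big(\frac1{w_m}-\frac1{w_{m+1}}\Big)+O(\tau),$$

and its size is $O(b+j+\tau)$.

By (6), both $P_{0,D}$ and the second factor are $O(\Pi)$. Since $\kappa'(u_m)=1-3/w_m$, the second factor equals $P_{0,D}+O(\Pi/(b+m))$. The sum now telescopes:

$$\Theta_l'=\frac{\gamma^2}3P_{0,D}\frac{w_j^2(w_D-w_j)}{w_D}+O\big((D-j)\tau\Pi\big).$$

The error satisfies $(D-j)\tau\Pi=s\tau M(b)/(b+D)\le CsM(\beta)/L$. By (8), the main term is

$$3Q'\Big(\frac{w_j}{w_D}\Big)^2\frac{w_D-w_j}{\bar w}\,(1+O(L^{-2})).$$

By (7),

$$\frac{w_D-w_j}{\bar w}=s(1+O(\varepsilon)),\qquad \frac{w_j}{w_D}=1-\frac{w_D-w_j}{\bar w}(1-Q)=1-s+sQ+O(\varepsilon).$$

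Consequently, $E=\Theta_l-(1-s+sQ)^3$ satisfies $|E'|\le Cs\varepsilon M(\beta)$. Lemmas 2 and 4 give (2) for $k\ge1$. The case $k=0$ follows by summation, because $E(1)=0$ and $\sum_k[Q]_k=1$.

For the last layer, put $\bar\varphi=\varphi_D(0)$, so that $\Theta_L=\cos(\bar\varphi(1-Q))$. By (7), $\Theta_L^\circ(1)=1-\cos\bar\varphi=\nu^{-1}(1+O(\varepsilon))$. Moreover,

$$\frac{\Theta_L'}{\Theta_L^\circ(1)}=\frac{\bar\varphi\sin(\bar\varphi(1-Q))}{1-\cos\bar\varphi}\,Q'=\big(2(1-Q)+O(L^{-2})\big)Q'.$$

Lemmas 2 and 4 give (3) for $k\ge1$. Both sides of (3) vanish for $k=0$.

Finally, each $B_p$ has integral $1/4$ on $[0,1]$, so $\sum_{l<L}B_p(s_l)=L/4+O(1)$. The coefficients of $Q^p$ and $\Theta_L$ are $O([1+Q]_k)$. Summing (2) over $l$ therefore gives (4). ∎

### A.4 Proof of Theorem 3

The efficiency $e_k(\mathcal A)$ is an average of the $e_k(\Theta_l)$, with weights proportional to $a_l[\Theta_l]_{>k}$. It suffices to consider single layers.

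**Degrees $k\le L$.** Here $[Q]_k\asymp1/(L\sqrt k)$. The bound $[Q]_i\le C/(L\sqrt i)$ holds for every $i\ge1$. Convolution gives $[Q^2]_i\le CL^{-2}$, and then $[Q^3]_i\le CL^{-2}$ because $Q(1)=1$. Hence

$$[Q^2]_k+[Q^3]_k\le C\delta[Q]_k,\qquad [Q^p]_{>k}=1-O(\delta)\quad(p=1,2,3).$$

Substitute these into (2)–(4), and note that $B_1(s)/(1-B_0(s))=3t^2/(1+t+t^2)\le1$ for $t=1-s$. This proves ii), and it proves i) for $k\le L$.

**Degrees $k>L$.** Put $x=k/\nu$. The error in (11) is now $O(\delta\nu^{-1}\rho_1(x))$. With sums over $p=1,2,3$, Theorem 1 gives, for $l<L$,

$$\nu[\Theta_l]_k=\sum_pB_p(s_l)\rho_p(x)+O(s_l\delta\rho_1(x)),\qquad \nu[\Theta]_k=\frac L4(1+O(\delta))\sum_p\rho_p(x).\tag{12}$$

For the last layer we claim

$$\nu^2[\Theta_L]_k=(1+O(\delta))\,\rho_*(x).\tag{13}$$

If $x\le1$, this follows from (3) and (11), since then $\rho_*=\rho_3/x\asymp\rho_1$. If $x>1$, use $k[\Theta_L]_k=[\Theta_1]_k$ and (12) with $s_1=1$. In that range $\rho_3\asymp\rho_1$, and (13) follows again.

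By (10), each of the four densities satisfies

$$\nu^{-1}\rho(i/\nu)=(1+O(1/i))\int_{(i-1)/\nu}^{i/\nu}\rho\qquad(i\ge2).$$

We can therefore sum (12) and (13) over all degrees above $k$, replacing densities by their tails. This gives

$$\nu e_k(\Theta)=(1+O(\delta))\frac{\sum_p\rho_p}{\sum_pT_p},\qquad \nu e_k(\Theta_L)=(1+O(\delta))\frac{\rho_*}{T_*}.$$

For $l<L$, we have $\sum_pB_p(s_l)T_p\ge s_lT_1$. Together with the first inequality of Lemma 3, this gives

$$\nu e_k(\Theta_l)=\frac{\sum_pB_p(s_l)\rho_p+O(s_l\delta\rho_1)}{\sum_pB_p(s_l)T_p+O(s_l\delta T_1)}\le(1+C\delta)\frac{\rho_1}{T_1}.$$

The other two inequalities of Lemma 3 now yield i) and $e_k(\Theta_L)\le(6+C\delta)e_k(\Theta)$. Combined with ii), they prove $G_L=6+O(\delta)$.

**Bounded depth.** It remains to show that $G_L<\infty$ for each fixed $L\ge3$. In this paragraph, constants may depend on $L$.

For $l<L$, (1) gives $1-\Theta_l(u)\sim(L-l)\gamma\sqrt{2(1-u)}$ as $u\uparrow1$. The monotone sequence $[\Theta_l]_{>k}$ has generating function $(1-\Theta_l)/(1-u)$. If a nonnegative monotone sequence has generating function asymptotic to $A(1-u)^{-1/2}$, it is asymptotic to $A/\sqrt{\pi k}$ (Feller, 1971, XIII.5, Theorem 5). Hence

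$$[\Theta_l]_{>k}\sim(L-l)\gamma\sqrt{2/(\pi k)}.$$

From $i[\Theta_L]_i=[\Theta_1]_i$ we get

$$\frac{[\Theta_1]_{>k}-[\Theta_1]_{>2k}}{2k}\le[\Theta_L]_{>k}\le\frac{[\Theta_1]_{>k}}k .$$

So $[\Theta_L]_{>k}\asymp k^{-3/2}$ and $[\Theta]_{>k}\asymp k^{-1/2}$. Since $[\Theta_l]_k\le[\Theta]_k$ and $[\Theta_L]_k\le[\Theta]_k/k$, all the ratios $e_k(\Theta_l)/e_k(\Theta)$ are bounded in $k$. ∎

### A.5 Uniform Convergence in Theorem 4

Here constants may depend on $L$, $R$ and the parameters in Assumptions 1–3, but not on $d$. Write $\|\cdot\|_K$ for the norm in the reproducing kernel Hilbert space of $K$. We first show that, simultaneously for all $h$ in the space of $\Theta$,

$$\|h\|_{L^2}\le O_P(n^{-1/2})\big(\|h\|_\Theta+\|h(\mathcal X)\|_2\big).\tag{14}$$

The argument is of the small-ball type (Mendelson, 2015). Split $h=h_0+h_1$, where $h_0$ collects the harmonics of degree below $k$. Then $\|h_1\|_\Theta\le\|h\|_\Theta$. The eigenvalues of $\Theta$ in degrees at least $k$ are at most $L/N_k$, so $\|h_1\|_{L^2}\le Cn^{-1/2}\|h\|_\Theta$.

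For a kernel $K$ with diagonal at most $A$, symmetrization and contraction give

$$\mathbb E\sup_{\|f\|_K\le1}\Big|\frac1n\sum_i|f(x_i)|-\|f\|_{L^1}\Big|\le4\sqrt{A/n}.$$

Applied to $\Theta$, this yields $\frac1n\sum_i|h_1(x_i)|\le O_P(n^{-1/2})\|h\|_\Theta$.

Apply the same inequality to the polynomials of degree below $k$ with the $L^2$ norm, for which $A=\sum_{i<k}N_i=o(n)$. These polynomials satisfy $\|f\|_{L^4}\le C\|f\|_{L^2}$ by hypercontractivity (Beckner, 1992). Hölder's inequality then gives $\|f\|_{L^2}\le C\|f\|_{L^1}$. So, with probability tending to one,

$$\|h_0\|_{L^2}\le\frac Cn\sum_i|h_0(x_i)|\le\frac C{\sqrt n}\|h(\mathcal X)\|_2+\frac Cn\sum_i|h_1(x_i)|.$$

This proves (14).

The WNTK estimator $\hat f$ depends only on $a/\lambda$, so take $\lambda=1$ and $a\in[R^{-2},R^2]^L$. The norms $\|\cdot\|_{\mathcal A}$ and $\|\cdot\|_\Theta$ are then uniformly equivalent. Let

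$$v=(\mathcal A(\mathcal X,\mathcal X)+I)^{-1}\mathcal Y,\qquad f_l=a_l\Theta_l(\cdot,\mathcal X)v .$$

Differentiation gives $a_l\,\partial\hat f/\partial a_l=f_l-\hat f_l$, where $\hat f_l$ is the ridge estimator fitted to the values $f_l(\mathcal X)$. Comparing the ridge objective at $\hat f_l$ and at $f_l$, and then using $a_l\Theta_l\preceq\mathcal A$, we obtain

$$\|(f_l-\hat f_l)(\mathcal X)\|_2^2+\|\hat f_l\|_{\mathcal A}^2\le\|f_l\|_{\mathcal A}^2\le v^\top\mathcal A(\mathcal X,\mathcal X)v\le\|\mathcal Y\|_2^2=O_P(n).$$

By (14), $\sup_a\|\partial\hat f/\partial a_l\|_{L^2}=O_P(1)$. Thus $\sqrt{\mathcal E}$ is Lipschitz in $(a,\lambda)$ on $[1/R,R]^{L+1}$, with a constant that is bounded in probability. Its pointwise limit, given by (5), is continuous. Convergence on finite nets therefore implies uniform convergence in probability. ∎
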